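# Heisenberg-Limited Quantum Federated Learning over Superposition-Coded Classical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entangled slimmable quantum federated learning (eSQFL) framework of Yun et al. has an $O(1/t)$ bound on its optimality gap after $t$ rounds. We show that the gap falls to $O(1/t^2)$ when the devices run their gradient routines coherently. The assumptions on the loss, the number of gradient evaluations per round and the classical uplink stay the same. Under a local regularity condition, we then determine the optimal coefficient of $1/t^2$ exactly. It is a sum of first Dirichlet eigenvalues, one per device, and does not depend on the decoding probabilities. A matching converse holds for every protocol with classical links, even noiseless links of unlimited capacity. The main tool is a multivariate quantum mean estimator whose mean squared error is asymptotically optimal, including the constant.

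**Index Terms:** Quantum Federated Learning, Quantum Mean Estimation, Heisenberg Limit, Superposition Coding

## I. Introduction

### A. Background and Motivation

In quantum federated learning (QFL), $K$ quantum devices train a common model by exchanging classical messages. In eSQFL [1], each device evaluates $E$ stochastic gradients per round. It uploads the $L$ layers of its update by superposition coding (SC), and layer $l$ is decoded with probability $p_l$. For a $\beta$-smooth, $\mu$-strongly convex loss, Theorem 1 of [1] states that

$$
\mathbb E F(\Theta_t)-F^*\le \frac{\beta}{\mu}\cdot\frac{\mu\beta\Delta_1+2B}{\mu t+2\beta-\mu},\qquad
B=\big(EL^2(2+(a-2)\lambda)^2+L\delta\big)\sum_{l=1}^L p_l^{-2}. \tag{1}
$$

Here $\Delta_1$ is the initial squared distance to the optimum, $\delta$ is the average gradient variance, and $a,\lambda$ are hyperparameters of the loss.

The order $1/t$ cannot be improved as long as every gradient is measured and treated as a classical sample [7]. A quantum device can also postpone its measurements and run its routine backwards. This paper determines how much can be gained by doing so.

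### B. Algorithm Design Concept

Each device writes its mean gradient into a phase that grows linearly with the number of circuit calls. It does this for a superposition of directions and reads out the whole gradient with a Fourier transform.

Two choices make the procedure optimal. First, we run the operator of Kothari and O'Donnell [10] from an approximate eigenvector, with a direction-dependent scaling that reaches the largest possible phase speed. Second, we weight the directions by the ground state of a Dirichlet problem. The resulting estimates are nearly unbiased, so their errors average out across devices.

### C. Contributions

- **Rate.** Under the assumptions behind (1), the gap is $O(1/t^2)$ for all $t$, with no logarithm in $t$. The channel enters only an $O(1/t^4)$ term (Theorem 1).
- **Exact constant.** Under local regularity, the gap is $(C^*+o(1))/t^2$ with an explicit $C^*$ (Theorem 2).
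- **Converse.** No protocol with classical links has a smaller local minimax constant (Theorem 3).
- **Closed forms.** We relate $C^*$ to Uhlmann's fidelity, compute its worst case, and optimize the SC powers for every $L$.

Theorem 1 is assembled from known quantum tools. The main advance is Theorems 2 and 3, which to our knowledge are new even for one device with a perfect channel.

The gain requires ideal gates and quantum memory that persists between rounds, which eSQFL does not use. The results therefore concern fault-tolerant devices.

### D. Organization

Sec. II reviews earlier work. Secs. III and IV describe the local estimators and the federated protocol. Sec. V states the results, Sec. VI gives examples, and Sec. VII concludes. The longer proofs are in the Appendix.

## II. Related Work

### A. Classical and Quantum Federated Learning

SC was combined with slimmable networks in [2] and carried over to quantum circuits in [1]. Recent QFL analyses cover shot noise, nonconvex losses, partial participation and hardware noise [3]–[6]. They work with measured gradients, whose variance decreases inversely with the number of samples. For strongly convex losses, that model has optimal order $1/t$ [7], and iterate averaging attains its efficient constant [8].

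### B. Quantum Mean Estimation and Optimization

Building on amplitude estimation [9], Kothari and O'Donnell [10] estimate a scalar mean to within $O(\sigma/n)$ using $n$ calls. Their operator and its spectral analysis underlie our Lemma 2.

Cornelissen, Hamoudi and Jerbi [11] use a lattice of directions and Jordan's Fourier readout [12] to obtain error $\tilde O(\sqrt{d\operatorname{tr}\Sigma}/n)$ in dimension $d$. Tang [13] removes most of the logarithms by combining this readout with the operator of [10]. We use the same combination. Wada et al. [14] obtain Heisenberg scaling in mean squared error for bounded observables.

Sidford and Zhang [15] derive unbiased estimators from [11] and apply them to stochastic optimization. Inserted into gradient descent, these already give the order $1/t^2$ up to logarithms. None of these works identifies the optimal constant.

### C. Quantum Metrology

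The sine window is optimal for estimating one phase [16]. Górecki et al. [17] prove the corresponding converse using a band-limited prior, an idea we borrow. Dirichlet problems appear for several phases in [18]. Our converse treats general gradient circuits, adaptive query points and interacting devices.

## III. Architecture of the Local Estimators

**Gradient Circuits.** At a model $\theta\in\mathbb R^d$, the stochastic gradient routine of device $k$ is a finite-dimensional unitary $U_k(\theta)$ with a known readout $g_k(\theta,\omega)\in\mathbb R^d$. Measuring $U_k(\theta)|0\rangle$ gives a basis state $\omega$, and $g_k(\theta,\omega)$ is one stochastic gradient. Any finite routine, including its mini-batch sampling, takes this form when its measurements are deferred.

A *call* is one application of $U_k(\theta)$ or its inverse, possibly controlled. Each device makes at most $E$ calls per round. Other gates are not counted.

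In this section we drop $k$ and $\theta$. Write $\psi=U|0\rangle$, regard functions of $\omega$ as diagonal operators, and set $\langle y\rangle=\langle\psi|y|\psi\rangle$. Let $m$ and $\Sigma$ be the mean and covariance of $g$.

**Coarse Estimator.** This estimator runs the algorithm of [10] at geometrically increasing precisions. It is specified in Appendix A.

**Fine Estimator.** For a positive definite matrix $A$, define

$$
\Lambda(A)=\inf\Big\{\int\nabla\varphi^{\mathsf T}A\nabla\varphi\,dv:\ \varphi\in C_c^\infty(\{\|v\|<1\};\mathbb R),\ \int\varphi^2=1\Big\}. \tag{2}
$$

This is the first Dirichlet eigenvalue of $-\nabla\cdot A\nabla$ on the unit ball. It is monotone and homogeneous in $A$, and hence continuous.

The estimator uses bounds $\|g\|\le G$ and $\Sigma\succeq\sigma_0^2I$. Given preliminary estimates $m_0$ of $m$ and $S$ of $\Sigma$, define for $\|v\|<1$

$$
c_v=\frac1{1+\sqrt{1-\|v\|^2}},\qquad y_v=c_v\,v^{\mathsf T}S^{-1/2}(g-m_0), \tag{3}
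$$

with $y_v$ truncated to $[-Y,Y]$, where $Y=2G/\sigma_0+1$. The scaling satisfies $1+c_v^2\|v\|^2=2c_v$. The operator of [10], which costs two calls, is

$$
Q(y)=(2|\psi\rangle\langle\psi|-I)\,\frac{1-iy}{1+iy}.
$$

Appendix C gives a circuit $P_v$ with $O(1)$ calls that approximately prepares the normalization of $(1+iy_v)\psi$.

> **Algorithm 1: Fine estimator** (budget $n$, weight $W\succ0$)
>
> 1. Compute a coarse estimate $m_0$ with $n_0=\lfloor n^{0.99}\rfloor$ calls.
> 2. Let $S$ be the empirical covariance of $n_0$ measured samples, with eigenvalues clipped to $[\sigma_0^2,G^2]$.
> 3. Choose a near-minimizer $\varphi$ of (2) for $A=S^{1/2}WS^{1/2}$.
> 4. Let $N=(1/2-o(1))n$ be the largest power the budget allows in step 5. Put $R=n^{-0.97}$ and $\ell=1/(NR)$. Prepare a state proportional to $\sum_{v\in\ell\mathbb Z^d}\varphi(v)|v\rangle|0\rangle$.
> 5. Controlled on $v$, apply $P_v^\dagger Q(y_v)^NP_v$ to the second register.
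> 6. Measure the first register in the Fourier basis, obtaining $z\in[-\pi/\ell,\pi/\ell)^d$. Return $\hat m=m_0+S^{1/2}z/N$.

## IV. Coherent Quantum Federated Learning

### A. Superposition Coding and Successive Decoding

We keep the channel model of [1]. The downlink is reliable. In each round a device may upload one vector in $\mathbb R^d$, split into $L$ layers with power fractions $\nu_l$ summing to one. Rayleigh fading is independent across rounds and independent of the computations.

With average signal-to-noise ratio $\bar\gamma$ and decoding threshold $u'$, all layers are decoded with probability

$$
p_L=e^{-\tau},\qquad \tau=\max_l\frac{1/\bar\gamma}{\nu_l/u'-\sum_{l'>l}\nu_{l'}}, \tag{4}
$$

where all denominators are required to be positive.

### B. Operations

Let $\Pi$ be the projection onto the parameter region $\mathcal K$, and let $\kappa=\beta/\mu$. Put $q=1+1/(16\kappa)$ and

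$$
r=\big\lceil\max\{\ln(2K)/p_L,\ C_d/E\}\big\rceil,
$$

where $C_d$ is the constant in Lemma 1.

> **Algorithm 2: Coherent descent**
>
> Starting from $x_0\in\mathcal K$, perform stages $i=0,1,\dots$:
>
> 1. Each device spends $\lceil rq^i\rceil$ rounds on a coarse estimate of its gradient at $x_i$.
> 2. Each device transmits its estimate for $r$ rounds.
> 3. If all estimates arrive, the server forms their average $f_i$ and sets $x_{i+1}=\Pi(x_i-f_i/\beta)$. Otherwise $x_{i+1}=x_i$.
>
> The model $\Theta_t$ is the latest iterate after $t$ rounds.

> **Algorithm 3: Coherent descent with a final Newton step** (horizon $t$)
>
> 1. Run Algorithm 2 for $t_0=\lfloor t^{0.9}\rfloor$ rounds, obtaining $x$.
> 2. Obtain coarse gradients at $x$ and at $\Pi(x+t^{-0.45}e_j)$ for $j\le d$, using $t_0$ rounds for each point. Form the finite-difference Hessian, symmetrize it, clip its eigenvalues to $[\mu,\beta]$, and broadcast the result $\hat H$.
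> 3. Reserving $t_0$ rounds for the upload, each device spends its remaining calls on Algorithm 1 at $x$ with $W=\hat H^{-1}$.
> 4. Output $\Theta_t=\Pi\big(x-\hat H^{-1}K^{-1}\sum_k\hat m_k\big)$.
>
> Each upload in steps 2 and 3 is repeated for $t_0$ rounds. If one never arrives, output $x$.

Geometrically growing batches [20] and Le Cam's one-step correction are classical ideas.

## V. Convergence Analysis

### A. Setup

Let $F=K^{-1}\sum_kF^k$ be differentiable on a closed convex set $\mathcal K$, with minimizer $\theta^*$ in the interior. The choice $\mathcal K=\mathbb R^d$ is the setting of [1]. We allow smaller regions because a loss that is periodic in its gate angles can be strongly convex only locally. Put $\Delta_1=\|x_0-\theta^*\|^2$.

**Assumption 1 (Smoothness).** $F$ is $\beta$-smooth on $\mathcal K$.

**Assumption 2 (Strong Convexity).** $F$ is $\mu$-strongly convex on $\mathcal K$.

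**Assumption 3 (Bounded Variance).** The stochastic gradient of device $k$ has mean $\nabla F^k(\theta)$ and covariance $\Sigma_k(\theta)$, with $\operatorname{tr}\Sigma_k(\theta)\le\sigma_k^2$. We write $\delta=K^{-1}\sum_k\sigma_k^2$.

The exact constant requires one more condition.

**Assumption 4 (Local Regularity).** On a ball $\mathcal B\subset\mathcal K$ centered at $\theta^*$, the Hessian of $F$ is Lipschitz, $\|g_k\|\le G$, and $\Sigma_k(\theta)$ is continuous with $\Sigma_k(\theta)\succeq\sigma_0^2I\succ0$.

Write $H=\nabla^2F(\theta^*)$, $\Sigma_k=\Sigma_k(\theta^*)$ and $A_k=\Sigma_k^{1/2}H^{-1}\Sigma_k^{1/2}$. We also use $\|x\|_W^2=x^{\mathsf T}Wx$ and $\|X\|_{(p)}=(\mathbb E\|X\|^p)^{1/p}$.

A converse must allow some uncertainty about the instance. Let $\mathcal N_t$ be the set of instances with unbiased gradients that

- have the same readouts as the given instance and coincide with it outside $\mathcal B$;
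- differ from it by at most $t^{-1/2}$ in each $U_k(\theta)$, in operator norm;
- differ from it in each $F^k$ by a function of $C^3$ norm at most $t^{-1/2}$.

### B. Convergence Analysis

Three lemmas describe the local estimators.

**Lemma 1 (Coarse Estimate).** There is $C_d=O(d\ln(2d))$ such that, given $\sigma^2\ge\operatorname{tr}\Sigma$ and a budget of $n\ge C_d$ calls, the coarse estimator satisfies $\|\hat m-m\|_{(4)}\le C_d\sigma/n$.

**Lemma 2 (Phase Accumulation).** Let $y$ be real and diagonal with $|y|\le Y$. Put $\varepsilon=\langle y\rangle$ and $\xi=(1+iy)\psi$. For all sufficiently small $|\varepsilon|$ and all $N\ge0$,

$$
\Big\|Q(y)^N\xi-\exp\Big(-\frac{2iN\varepsilon}{1+\langle y^2\rangle}\Big)\xi\Big\|=O(|\varepsilon|+N\varepsilon^2),
$$

with constants depending only on $Y$.

**Lemma 3 (Fine Estimate).** Fix $d,\sigma,G,\sigma_0$ and a compact set of positive definite weights $W$. If $\operatorname{tr}\Sigma\le\sigma^2$, Algorithm 1 satisfies $\|\hat m-m\|_{(4)}=O(n^{-0.97})$. If also $\|g\|\le G$ and $\Sigma\succeq\sigma_0^2I$, then

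$$
\|\mathbb E\hat m-m\|=o(1/n),\qquad
\mathbb E\|\hat m-m\|_W^2=\frac{4\Lambda(\Sigma^{1/2}W\Sigma^{1/2})+o(1)}{n^2}.
$$

All bounds are uniform over such circuits and weights.

**Theorem 1 (Finite-Time Convergence).** Under Assumptions 1–3, Algorithm 2 satisfies, for every $t\ge1$ and an absolute constant $C$,

$$
\mathbb EF(\Theta_t)-F^*\le C\beta\left[\frac{\kappa^2C_d^2\,\delta}{\mu^2E^2t^2}+\Big(\frac{\kappa r}{t}\Big)^4\Delta_1\right].
$$

**Theorem 2 (Exact Convergence).** Under Assumptions 1–4, Algorithm 3 satisfies

$$
\boxed{\ \lim_{t\to\infty}t^2\big(\mathbb EF(\Theta_t)-F^*\big)=C^*:=\frac{2}{K^2E^2}\sum_{k=1}^K\Lambda(A_k).\ } \tag{5}
$$

If it is run with the constants $\mu/2,\,2\beta,\,2\sigma_k,\,\sigma_0/2$, the convergence is uniform over $\mathcal N_t$.

A *classical-link protocol* is any protocol whose devices start unentangled, exchange only classical messages, and make at most $Et$ calls each. Communication may be interactive, noiseless and unlimited, and $\theta$ may be queried in superposition. The protocol may know $t$ and $\mathcal N_t$, but it learns which member of $\mathcal N_t$ it faces only through calls.

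**Theorem 3 (Converse).** Under Assumptions 1–4, every sequence of classical-link protocols with outputs $\Theta_t\in\mathcal K$ satisfies

$$
\liminf_{t\to\infty}\ t^2\sup_{\mathcal N_t}\big(\mathbb EF(\Theta_t)-F^*\big)\ge C^*.
$$

Inside the supremum, $F$ and $F^*$ belong to the chosen instance.

These results have three consequences.

1. *Poor channels affect only the transient.* The leading coefficient in (1) grows like $\sum_lp_l^{-2}$, whereas $C^*$ is the same for every $p_L>0$.
2. *Local calls are worth more than devices.* For identical devices, $C^*$ scales as $1/(KE^2)$.
3. *Differences between local optima do not affect the constant.* Only $H$ and the covariances enter (5).

**Proposition 1 (Size of the Constant).** Let $\mathcal F_k=(\operatorname{tr}A_k^{1/2})^2$, which is Uhlmann's fidelity of the unnormalized matrices $H^{-1}$ and $\Sigma_k$. Let $j_d$ be the first positive zero of the Bessel function $J_{d/2-1}$. Then

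$$
\mathcal F_k\le4\Lambda(A_k)\le\pi^2\mathcal F_k,\qquad
C^*\le\frac{2j_d^2}{d}\cdot\frac{\delta}{\mu KE^2}. \tag{6}
$$

The last bound is an equality when $H=\mu I$ and $\Sigma_k=\sigma_k^2I/d$.

*Proof.* Rotate so that $A_k=\operatorname{diag}(a_i^2)$ with $a_i>0$. For $\varphi$ as in (2), put $s_i=\int v_i^2\varphi^2$, so that $\sum_is_i\le1$. The uncertainty inequality $\int(\partial_i\varphi)^2\ge1/(4s_i)$ and Cauchy–Schwarz give $4\Lambda(A_k)\ge(\sum_ia_i)^2$.

The ball contains the box with half-sides $b_i=(a_i/\sum_ja_j)^{1/2}$. The product of cosines on this box gives $4\Lambda(A_k)\le\pi^2\sum_ia_i^2/b_i^2=\pi^2\mathcal F_k$.

Finally, $\Lambda(I)=j_d^2$ has a radial ground state. Using it as a test function gives $\Lambda(A_k)\le j_d^2\operatorname{tr}A_k/d\le j_d^2\sigma_k^2/(d\mu)$, with equality in the stated case. ∎

**Corollary 1 (SC Power Allocation).** For every $L$, $u'$ and $\bar\gamma$, the bound of Theorem 1 is minimized by

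$$
\nu_l^*=\frac{u'(1+u')^{L-l}}{(1+u')^L-1}.
$$

*Proof.* It suffices to minimize $\tau$ in (4). The tail sums $T_l=\sum_{l'\ge l}\nu_{l'}$ satisfy $T_l\ge(1+u')T_{l+1}+u'/(\bar\gamma\tau)$. Since $T_1=1$ and $T_{L+1}=0$, we get $\bar\gamma\tau\ge(1+u')^L-1$. The allocation $\nu^*$ gives equality. ∎

## VI. Examples

**One Parameter.** Since $j_1=\pi/2$, the worst-case constant is $\pi^2\delta/(2\mu KE^2)$.

**Many Parameters.** Since $j_d\sim d/2$, the worst-case constant is asymptotic to $d\delta/(2\mu KE^2)$. Together with the first example, this shows that both fidelity bounds in (6) are sharp.

**The Configuration of [1].** For $d=36$ and $K=E=10$, we have $j_{36}\approx22.17$, so the leading term of the gap is at most $0.028\,\delta/(\mu t^2)$. With $L=3$, the leading term of (1) is at least $18\,\delta/(\mu t)$, even on a perfect channel. This compares asymptotic terms and is not a prediction for short runs.

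## VII. Conclusions

Coherent use of the local gradient routines improves the eSQFL rate from $1/t$ to $1/t^2$ without quantum communication. For locally regular instances, the optimal coefficient is the eigenvalue sum (5). We have not optimized the dependence on $d$ and $\kappa$ in Theorem 1, nor the speed of convergence in (5). The optimal constant under limited coherence time is left open.

## Appendix

### A. Proof of Lemma 1

We use the main theorem of [10]: for a real readout with standard deviation $s$, which need not be known, $O(M)$ calls give an estimate within $s/M$ of the mean with probability at least $2/3$. The schedule of confidence levels below follows robust phase estimation [19].

Put $a_i=4\sigma2^{-i}$. For $1\le i\le I$, apply [10] to each coordinate with $M=2^i$, taking medians of $O(\ln(2d)+I-i)$ repetitions. This gives $m_i$ with

$$
\Pr(\|m_i-m\|>a_i)\le32^{-(I-i+1)}.
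$$

The total cost is $O(d\ln(2d)2^I)$. Take the largest $I$ for which this cost bound is at most $n/2$.

Let $m_0$ be the coordinatewise median of $n'=\lfloor n/2\rfloor$ measured samples. If $\|m_0-m\|>s\sigma$, then in some coordinate at least half of the samples deviate by more than $s$ standard deviations. By Chebyshev's inequality, this has probability at most $d(2/s)^{n'}$.

Set $z_0=m_0$. For $i\ge1$, set $z_i=m_i$ if $\|m_i-z_{i-1}\|\le a_{i-1}+a_i$, and $z_i=z_{i-1}$ otherwise. Output $z_I$.

Call level $i$ bad if $\|m_i-m\|>a_i$. There are three cases.

- If no level is bad, the error is at most $a_I$.
- If the first bad level is $i\ge1$, then $z_{i-1}=m_{i-1}$ and all later moves total at most $3a_{i-1}$. The error is at most $4a_{i-1}$.
- If level $0$ is bad, the error is at most $4\|m_0-m\|$.

Therefore

$$
\mathbb E\|z_I-m\|^4\le a_I^4+\sum_{i=1}^I\frac{(4a_{i-1})^4}{32^{I-i+1}}+O(d\sigma^42^{-n'})
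=O\big((\sigma d\ln(2d)/n)^4\big).\qquad∎
$$

### B. Proof of Lemma 2

Write $y=\tan\alpha$ with $|\alpha|\le\arctan Y$, and let $f(\vartheta)=\langle\tan(\alpha-\vartheta)\rangle$. On an interval around zero that depends only on $Y$, we have $f'\le-1$ and $f''=O(1)$. Also $f(0)=\varepsilon$ and $f'(0)=-(1+\langle y^2\rangle)$. Hence $f$ has a root

$$
\vartheta=\frac{\varepsilon}{1+\langle y^2\rangle}+O(\varepsilon^2).
$$

Put $y'=\tan(\alpha-\vartheta)$ and $\xi'=(1+iy')\psi$. Then $\langle y'\rangle=0$ and

$$
\frac{1-iy}{1+iy}=e^{-2i\alpha}=e^{-2i\vartheta}\,\frac{1-iy'}{1+iy'}.
$$

It follows that

$$
Q(y)\xi'=e^{-2i\vartheta}(2|\psi\rangle\langle\psi|-I)(1-iy')\psi=e^{-2i\vartheta}\xi'.
$$

Since $Q(y)$ is unitary and $\|\xi-\xi'\|=O(|\varepsilon|)$, the claim follows. ∎

### C. Proof of Lemma 3

**Step 1: Preliminary estimates.** Lemma 1 gives $\|m_0-m\|_{(4)}=O(n^{-0.99})$. By construction, $\|\hat m-m_0\|=O(R)$ always. This proves the fourth-moment bound.

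Now assume $\|g\|\le G$ and $\Sigma\succeq\sigma_0^2I$. Let $\mathcal G$ be the event that $\|m_0-m\|\le\sigma_0R$ and $\|S-\Sigma\|\le n^{-1/3}$.

The second condition fails with superpolynomially small probability by Hoeffding's inequality, since clipping is a Frobenius projection onto a convex set containing $\Sigma$. The first fails with probability $O(n^{-0.08})$, and its failure contributes

$$
O\big(\mathbb E\|m_0-m\|^4/R^2\big)=O(n^{-2.02})
$$

to the mean squared error. Thus $\mathcal G^c$ contributes $o(n^{-2})$ to the mean squared error and $o(1/n)$ to the bias.

From now on, condition on $(m_0,S)$ in $\mathcal G$. Put $h=S^{-1/2}(m-m_0)$, so that $\|h\|\le R$. No truncation occurs in (3), and uniformly in $v$,

$$
\langle y_v\rangle=c_vv^{\mathsf T}h,\qquad 1+\langle y_v^2\rangle=2c_v+O(n^{-1/3}). \tag{7}
$$

**Step 2: State preparation.** Fix an integer $J$ such that $b=\sin(\pi/(4J+2))\le(1+Y^2)^{-1/2}$. Apply $U$. Controlled on $v$ and $\omega$, rotate a flag qubit so that $|1\rangle$ has amplitude $b(1+iy_v)/\sqrt{2c_v}$. This has modulus at most one because $2c_v\ge1$.

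The flagged component is proportional to $(1+iy_v)\psi$, and by (7) its norm is $b+O(n^{-1/3})$. Amplitude amplification [9] turns a flagged amplitude $\sin\phi$ into $\sin((2J+1)\phi)$ in $J$ iterations, preserving the direction of that component. The resulting circuit $P_v$ uses $2J+1$ calls and prepares the normalized flagged state with error $O(n^{-1/3})$.

The calls occur at the same positions for every $v$. Thus $N=\lfloor(n-2n_0-4J-2)/2\rfloor$ meets the budget.

**Step 3: The phase.** By (7),

$$
\frac{2N\langle y_v\rangle}{1+\langle y_v^2\rangle}=Nv^{\mathsf T}h+O(NRn^{-1/3}).
$$

Lemma 2 and Step 2 give, uniformly in $v$,

$$
\big\|P_v^\dagger Q(y_v)^NP_v|0\rangle-e^{-iNv^{\mathsf T}h}|0\rangle\big\|=O(n^{-0.3}).
$$

The joint state is therefore within $O(n^{-0.3})$ of the ideal state, which is proportional to $\sum_v\varphi(v)e^{-iNv^{\mathsf T}h}|v\rangle|0\rangle$.

Put $X=z-Nh$, so that $\hat m-m=S^{1/2}X/N$. Since $\|X\|=O(n^{0.03})$ always, passing to the ideal state changes the first two moments of $X$ by $O(n^{-0.24})$.

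**Step 4: Readout.** Embed the lattice points of the unit ball in a grid of $M^d$ points. Draw $z_0$ uniformly from $[-\pi/\ell,\pi/\ell)^d$, apply the phase $e^{iv^{\mathsf T}z_0}$, and measure after the Fourier transform on $\mathbb Z_M^d$. For outcome $j$, report $z=z_0+2\pi j/(\ell M)$ modulo $2\pi/\ell$.

In the ideal state, $X$ ranges over the cube $[-\pi/\ell,\pi/\ell)^d-Nh$, with density proportional to

$$
\Big|\ell^d\sum_{v\in\ell\mathbb Z^d}\varphi(v)e^{iv^{\mathsf T}x}\Big|^2
=\Big|\sum_{j\in\mathbb Z^d}\hat\varphi(x+2\pi j/\ell)\Big|^2.
$$

Here $\hat\varphi(x)=\int\varphi(v)e^{iv^{\mathsf T}x}dv$, and the equality is Poisson summation.

Because $\|Nh\|\le1/\ell$, the cube contains $[-2/\ell,2/\ell]^d$. On the cube, $\|x+2\pi j/\ell\|_\infty\ge2\|j\|_\infty/\ell$ for $j\ne0$. Since $\hat\varphi$ is a Schwartz function, the terms with $j\neq0$ sum to $O(\ell^p)$ for every $p$.

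As $n\to\infty$ we have $\ell\to0$, so the first two moments of $X$ converge to those of the density $(2\pi)^{-d}|\hat\varphi|^2$. This density is even because $\varphi$ is real. Together with Plancherel's identity, this gives

$$
\mathbb EX\to0,\qquad \mathbb EXX^{\mathsf T}\to\int\nabla\varphi\nabla\varphi^{\mathsf T}, \tag{8}
$$

uniformly in $h$, for each fixed $\varphi$.

**Step 5: The window.** The matrices $A=S^{1/2}WS^{1/2}$ lie in a fixed compact set of positive definite matrices. For each $\eta>0$, finitely many windows therefore suffice to attain $\Lambda(A)$ within $\eta$ on this set. The convergence in (8) is uniform over such a finite family.

Since $N/n\to1/2$ and $\Lambda$ is continuous, the lemma follows with an additional error of at most $4\eta/n^2$. All estimates depend only on the fixed constants and $\eta$. Letting $\eta=\eta_n$ tend to zero sufficiently slowly completes the proof. ∎

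### D. Proof of Theorem 1

Let $I_i$ indicate that all uploads of stage $i$ arrive. It is independent of $x_i$, and $\Pr(I_i=1)\ge1-K(1-p_L)^r\ge1/2$.

The map $\theta\mapsto\Pi(\theta-\nabla F(\theta)/\beta)$ fixes $\theta^*$ and is $(1-1/\kappa)$-Lipschitz. Hence

$$
\|x_{i+1}-\theta^*\|\le(1-I_i/\kappa)\|x_i-\theta^*\|+\|f_i-\nabla F(x_i)\|/\beta.
$$

Moreover, $\|1-I_i/\kappa\|_{(4)}\le(1-1/(2\kappa))^{1/4}\le q^{-2}$. Put $D_i=\|x_i-\theta^*\|_{(4)}$. Lemma 1 and $K^{-1}\sum_k\sigma_k\le\sqrt\delta$ give

$$
D_{i+1}\le q^{-2}D_i+\frac{C_d\sqrt\delta}{\beta Erq^i},
\qquad\text{so}\qquad
D_i\le q^{-2i}\sqrt{\Delta_1}+\frac{19\kappa C_d\sqrt\delta}{\beta Er}\,q^{-i}.
$$

If exactly $i$ stages are complete after $t$ rounds, then $t\le3r\sum_{j\le i}q^j\le51\kappa rq^i$. Therefore

$$
\|\Theta_t-\theta^*\|_{(4)}\le\Big(\frac{51\kappa r}{t}\Big)^2\sqrt{\Delta_1}+\frac{969\,\kappa C_d\sqrt\delta}{\mu Et}. \tag{9}
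$$

The theorem follows from $F(\theta)-F^*\le\beta\|\theta-\theta^*\|^2/2$. ∎

### E. Proof of Theorem 2

Everything except the fine estimation takes $O(t^{0.9})$ rounds, so Algorithm 1 receives $n=(1-o(1))Et$ calls. Some upload in steps 2–3 is lost with probability at most $(d+2)K(1-p_L)^{t_0}$, independently of the computations. This changes the expected gap by $o(t^{-2})$, so we analyze the run in which these uploads arrive.

By (9), $\|x-\theta^*\|_{(4)}=O(t^{-0.9})$. In particular, $x$ lies in the ball concentric with $\mathcal B$ of half its radius, except with probability $O(t^{-3.6})$.

In that ball, the finite differences have deterministic error $O(t^{-0.45}+\|x-\theta^*\|)$. By Lemma 1, their estimation error is $O(t^{-0.9}/t^{-0.45})$ in the norm $\|\cdot\|_{(4)}$. Clipping keeps $\hat H$ bounded and does not increase its Frobenius error. Thus $\|\hat H-H\|_{(4)}=O(t^{-0.45})$.

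Let $e=K^{-1}\sum_k\hat m_k-\nabla F(x)$. Given $x$ and $\hat H$, the devices' errors are independent. For $x\in\mathcal B$, Lemma 3 makes each cross term $o(n^{-2})$, and so

$$
n^2\,\mathbb E\big[\|e\|_{\hat H^{-1}}^2\,\big|\,x,\hat H\big]
=\frac4{K^2}\sum_k\Lambda\big(\Sigma_k(x)^{1/2}\hat H^{-1}\Sigma_k(x)^{1/2}\big)+o(1).
$$

The event $x\notin\mathcal B$ is negligible by the fourth-moment bound of Lemma 3. Also $\|\hat H^{-1}e\|_H^2=(1+O(\|\hat H-H\|))\|e\|^2_{\hat H^{-1}}$. Since $(x,\hat H)\to(\theta^*,H)$ in probability, bounded convergence gives

$$
n^2\,\mathbb E\|\hat H^{-1}e\|_H^2\to\frac4{K^2}\sum_k\Lambda(A_k). \tag{10}
$$

Before the final projection, the parameter error is

$$
Z=x-\theta^*-\hat H^{-1}(\nabla F(x)+e)
=-\hat H^{-1}e+(I-\hat H^{-1}H)(x-\theta^*)+O(\|x-\theta^*\|^2).
$$

The first expression shows that $\|Z\|_{(4)}=O(t^{-0.9})$. The second, with Hölder's inequality, shows that $\|Z+\hat H^{-1}e\|_{(2)}=O(t^{-1.35})$.

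For every $Z$,

$$
F(\Pi(\theta^*+Z))-F^*=\tfrac12\|Z\|_H^2+O(\|Z\|^3).
$$

When $\theta^*+Z\in\mathcal B$, this is Taylor's theorem. Otherwise $\|Z\|$ is bounded below, and both the gap and the quadratic term are $O(\|Z\|^2)$. Since $\mathbb E\|Z\|^3=O(t^{-2.7})$, (10) gives (5).

For large $t$, all members of $\mathcal N_t$ satisfy the bounds used above with the relaxed constants. Their minimizers, their Hessians at those minimizers, and their covariance functions on $\mathcal B$ converge uniformly to those of the given instance. Every estimate is therefore uniform over $\mathcal N_t$. ∎

### F. Proof of Theorem 3

Put $n=Et$ and fix $\eta>0$. Implied constants may depend on $\eta$ and on the given instance.

**Step 1: Perturbed losses.** Take a smooth cutoff $0\le\zeta\le1$ that equals one near $\theta^*$ and is supported inside $\mathcal B$. For $w=(w_1,\dots,w_K)\in(\mathbb R^d)^K$, put $h_k=\Sigma_k^{1/2}w_k$ and

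$$
F_w^k(\theta)=F^k(\theta)+\zeta(\theta)\,h_k^{\mathsf T}(\theta-\theta^*).
$$

The gradient changes by $b_k(\theta)=\zeta h_k+\big(h_k^{\mathsf T}(\theta-\theta^*)\big)\nabla\zeta$.

Taking $\zeta$ to be a slowly varying function of $\ln\|\theta-\theta^*\|$ makes both its support and $\sup_\theta\|\theta-\theta^*\|\|\nabla\zeta\|$ as small as desired. By continuity of $\Sigma_k(\cdot)$, we can thus ensure that on the support of $\zeta$,

$$
\|\Sigma_k(\theta)^{-1/2}b_k(\theta)\|\le(1+\eta)\|w_k\|. \tag{11}
$$

For small $w$, the loss $F_w=K^{-1}\sum_kF_w^k$ is $\mu/2$-strongly convex. Its minimizer $\theta_w$ lies where $\zeta=1$, so

$$
\theta_w=a(w)+O(\|w\|^2),\qquad a(w):=\theta^*-\frac1KH^{-1}\sum_k\Sigma_k^{1/2}w_k. \tag{12}
$$

**Step 2: Perturbed circuits.** Fix $k$ and $\theta$, and let $\psi=U_k(\theta)|0\rangle$. Define the real diagonal operator

$$
s=b_k(\theta)^{\mathsf T}\Sigma_k(\theta)^{-1}\big(g_k-\nabla F^k(\theta)\big),
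$$

with $s=0$ off the support of $\zeta$. Then $\langle s\rangle=0$, $\langle sg_k\rangle=b_k$ and $\|s\|=O(\|w_k\|)$. For small $w$, the vector $\psi_w=\sqrt{1+s}\,\psi$ therefore has unit norm, and its mean readout is exactly $\nabla F_w^k(\theta)$.

Set

$$
T(w_k)=\tfrac12\big(s|\psi\rangle\langle\psi|-|\psi\rangle\langle\psi|s\big),\qquad
\tilde U_w=e^{T(w_k)}U_k(\theta).
$$

The operator $T$ is anti-Hermitian and linear in $w_k$, so $\tilde U_w$ is unitary for every real $w$. Since $s\psi\perp\psi$, (11) gives

$$
\|T(w_k)\|=\tfrac12\|s\psi\|\le\tfrac12(1+\eta)\|w_k\|. \tag{13}
$$

Both $e^T\psi$ and $\psi_w$ equal $\psi+s\psi/2+O(\|w\|^2)$, and their inner product is real. Composing $\tilde U_w$ with the plane rotation between them gives a unitary $U_w$ such that, uniformly in $\theta$,

$$
U_w|0\rangle=\psi_w,\qquad \|U_w-\tilde U_w\|=O(\|w\|^2). \tag{14}
$$

For large $t$ and $\|w\|\le n^{-0.98}$, the losses $F_w^k$ and circuits $U_w$ form a member of $\mathcal N_t$.

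**Step 3: An uncertainty bound for every transcript.** Run the protocol on the circuits $\tilde U_w$. Draw the $w_k$ independently with density $|\pi_n|^2$, where

$$
\pi_n(x)=n^{0.99d/2}\pi_0(n^{0.99}x).
$$

Here $\pi_0$ has unit $L^2$ norm, and its Fourier transform is smooth and supported in the unit ball.

Condition on all classical randomness of the protocol and the channel, which is independent of $w$. Let $\mathsf t$ be the record of all measurement outcomes, refined so that each outcome has one Kraus operator. Along a fixed record, device $k$ applies a fixed sequence of contractions interleaved with at most $n$ calls. Since the devices start unentangled and act locally,

$$
\Pr(\mathsf t\mid w)=\prod_k\|V_{k,\mathsf t}(w_k)\|^2,
$$

where $V_{k,\mathsf t}$ is the unnormalized final state of device $k$. Given $\mathsf t$, the $w_k$ are thus independent, with densities proportional to $\|f_k\|^2$, where $f_k=\pi_nV_{k,\mathsf t}$.

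Each call is block diagonal, with blocks $I$, $e^{T}U_k(\theta)$ and $U_k(\theta)^\dagger e^{-T}$. Extend $T$ complex-linearly. The Lie product formula gives $\|e^{\pm T(x)}\|\le e^{\|T(\operatorname{Im}x)\|}$. By (13), $V_{k,\mathsf t}$ is entire and

$$
\|V_{k,\mathsf t}(x)\|\le\exp\big(\tfrac12(1+\eta)n\|\operatorname{Im}x\|\big).
$$

The Paley–Wiener–Schwartz theorem [21, Thm. 7.3.1] states that an entire function is the Fourier transform of a smooth function supported in the ball of radius $\rho$ exactly when it is $O((1+\|x\|)^{-p}e^{\rho\|\operatorname{Im}x\|})$ for every $p$. Hence each component of $f_k$ has a smooth Fourier transform supported in the ball of radius

$$
\rho=\tfrac12(1+\eta)n+n^{0.99}.
$$

Translating $f_k$ does not change this support. Apply Plancherel's identity, and then apply (2), rescaled to radius $\rho$, to the real and imaginary parts of each transformed component. For every $c\in\mathbb R^d$, this gives

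$$
\int\|x-c\|_{A_k}^2\,\|f_k(x)\|^2dx\ge\frac{\Lambda(A_k)}{\rho^2}\int\|f_k(x)\|^2dx.
$$

Thus $\operatorname{tr}\big(A_k\operatorname{Cov}(w_k\mid\mathsf t)\big)\ge\Lambda(A_k)/\rho^2$ for every record of positive probability. By posterior independence and the definition of $a(w)$, every function $\Theta'$ of the record satisfies

$$
\tilde{\mathbb E}\|\Theta'-a(w)\|_H^2\ge\frac1{K^2\rho^2}\sum_k\Lambda(A_k). \tag{15}
$$

Here $\tilde{\mathbb E}$ averages over the prior and the run on $\tilde U_w$.

**Step 4: Return to valid instances.** Let $\mathcal W=\{\|w\|\le n^{-0.98}\}$. Choose an $H$-norm ball about $\theta^*$, of radius $O(n^{-0.98})$, that contains $\theta_w$ and $a(w)$ for all $w\in\mathcal W$. Let $\Theta'$ be the $H$-norm projection of $\Theta_t$ onto this ball. Uniformly for $w\in\mathcal W$,

$$
F_w(\Theta_t)-F_w^*\ge\big(\tfrac12-o(1)\big)\|\Theta'-\theta_w\|_H^2. \tag{16}
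$$

If $\|\Theta_t-\theta_w\|\le n^{-1/2}$, this follows from Taylor's theorem and nonexpansiveness of the projection. Otherwise the left side is at least $\mu/(4n)$, while the right side is $O(n^{-1.96})$.

Take expectations in (16) under $U_w$ and integrate against the prior over $\mathcal W$. Three changes turn the integrated squared distance into the left side of (15), and each costs $o(n^{-2})$.

1. Replacing $\theta_w$ by $a(w)$ costs $O(n^{-0.98}\cdot n^{-1.96})$, by (12).
2. Replacing $U_w$ by $\tilde U_w$ in at most $Kn$ calls changes the output law by $O(n^{-0.96})$ in total variation, by (14) and telescoping. The squared distance is $O(n^{-1.96})$, so the cost is $O(n^{-2.92})$.
3. Extending the integral from $\mathcal W$ to all $w$ costs less than any power of $1/n$, because $\pi_0$ is a Schwartz function and $\Theta'$ is bounded.

A supremum is at least an average, so

$$
\sup_{\mathcal N_t}\big(\mathbb EF(\Theta_t)-F^*\big)\ge\frac{1-o(1)}{2K^2\rho^2}\sum_k\Lambda(A_k)=\frac{C^*-o(1)}{(1+\eta)^2\,t^2}.
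$$

Letting $\eta\to0$ proves the theorem. ∎

## References

[1] W. J. Yun, J. P. Kim, H. Baek, S. Jung, J. Park, M. Bennis, and J. Kim, "Quantum federated learning with entanglement controlled circuits and superposition coding," arXiv:2212.01732, 2022.

[2] H. Baek et al., "Joint superposition coding and training for federated learning over multi-width neural networks," *IEEE INFOCOM*, 2022.

[3] S. Shaon, C. G. Brinton, and D. C. Nguyen, "Communication-efficient quantum federated learning over large-scale wireless networks," arXiv:2603.01222, 2026.

[4] A. Pokharel, S. Shaon, T. Morris, and D. C. Nguyen, "Distributed quantum learning over near-term devices: Convergence analysis and security design," arXiv:2606.20606, 2026.

[5] H. M. Ngo, Q. Nguyen, W. Xing, and M. T. Thai, "Q-ANCHOR: Federated quantum learning with ZNE-guided correction," arXiv:2605.30075, 2026.

[6] H. Emori, M. Uchihara, and Y. Tokunaga, "Quantum federated learning based on Bures–Uhlmann geometry for heterogeneous noisy clients," arXiv:2608.28379, 2026.

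[7] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization," *IEEE Trans. Inf. Theory*, 2012.

[8] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.

[9] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," *Contemp. Math.*, vol. 305, 2002.

[10] R. Kothari and R. O'Donnell, "Mean estimation when you have the source code; or, quantum Monte Carlo methods," *SODA*, 2023.

[11] A. Cornelissen, Y. Hamoudi, and S. Jerbi, "Near-optimal quantum algorithms for multivariate mean estimation," *STOC*, 2022.

[12] S. P. Jordan, "Fast quantum algorithm for numerical gradient estimation," *Phys. Rev. Lett.*, 2005.

[13] L. Tang, "More-efficient quantum multivariate mean value estimator from generalized Grover operator," arXiv preprint, 2025.

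[14] K. Wada, N. Yamamoto, and N. Yoshioka, "Heisenberg-limited adaptive gradient estimation for multiple observables," *PRX Quantum*, 2025.

[15] A. Sidford and C. Zhang, "Quantum speedups for stochastic optimization," *NeurIPS*, 2023.

[16] V. Bužek, R. Derka, and S. Massar, "Optimal quantum clocks," *Phys. Rev. Lett.*, 1999.

[17] W. Górecki, R. Demkowicz-Dobrzański, H. M. Wiseman, and D. W. Berry, "π-corrected Heisenberg limit," *Phys. Rev. Lett.*, 2020.

[18] W. Górecki and R. Demkowicz-Dobrzański, "Multiple-phase quantum interferometry: Real and apparent gains of measuring all the phases simultaneously," *Phys. Rev. Lett.*, 2022.

[19] S. Kimmel, G. H. Low, and T. J. Yoder, "Robust calibration of a universal single-qubit gate set via robust phase estimation," *Phys. Rev. A*, 2015.

[20] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, 2012.

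[21] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
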